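# Sharp Thresholds for Zero Sub-Optimality in Offline Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear MDP with a positive gap, an offline learner can return an exactly optimal policy once the number of episodes passes a finite threshold (Nguyen-Tang et al., 2023). The known threshold is exponential in the horizon $H$ and comes without a lower bound. We determine the minimax threshold for independent episodes, up to logarithmic factors. Let $\Delta$ be the gap, and let $r$ and $\lambda$ be the rank and the smallest positive eigenvalue of the optimal feature covariance. Under optimal-policy concentrability $\kappa$ and unique optimal actions, the threshold is $\tilde\Theta(\kappa rH^2/(\lambda\Delta^2))$. It is independent of the ambient dimension $d$, and attaining it requires neither spanning features nor knowledge of the behavior support. If concentrability is replaced by its covariance analogue, the threshold rises to $\tilde\Theta(\kappa dH^4/(\lambda\Delta^2))$, even with two actions and $r=3$. This lower bound comes from feature directions that are covered in expectation but often absent from the data.

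## 1 Introduction

We study offline reinforcement learning (RL), in which a policy must be chosen from $K$ logged episodes without further interaction. With linear function approximation, the worst-case sub-optimality decays as $1/\sqrt K$ (Jin et al., 2021). Nguyen-Tang et al. (2023) showed that it can vanish altogether. They assume a positive gap, coverage of an optimal policy, a known behavior support, unique optimal actions (UO), and spanning features (SF). Their learner is then exactly optimal with high probability once $K$ exceeds a threshold $k^*$.

With concentrability $\kappa$ at every step, this threshold contains the term $d^2H^4\kappa^H/(\lambda^3\Delta^2)$. Their lower bounds concern expected sub-optimality, and do not say which factors in $k^*$ are needed. This leads to the following question.

*How many episodes does zero sub-optimality require, and which assumptions determine that number?*

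### Our Contributions

| Condition | Upper bound | Lower bound |
|---|---|---|
| OPC, UO, SF (Nguyen-Tang et al., 2023) | $\frac{\kappa^Hd^2H^4}{\lambda^3\Delta^2}$ plus other terms | none |
| OPC, UO, with or without SF | $\frac{\kappa rH^2}{\lambda\Delta^2}$ (Theorem 1) | $\frac{\kappa rH^2}{\lambda\Delta^2}$ (Theorem 3) |
| OPC, SF, ties allowed | $\frac{\kappa(r+H)H^2}{\lambda\Delta^2}$ (Theorem 2) | $\frac{\kappa rH^2}{\lambda\Delta^2}$ (Theorem 3) |
| FC, UO, with or without SF | $\frac{\kappa dH^4}{\lambda\Delta^2}$ (Theorem 4) | $\frac{\kappa dH^4}{\lambda\Delta^2}$ (Theorem 5) |

*Table 1: Episodes needed for zero sub-optimality, ignoring logarithms. OPC is optimal-policy concentrability and FC is feature coverage. One can always take $r\le\min\{d,1/\lambda\}$.*

1. We prove a lower bound on $k^*$ that holds under all the assumptions of Nguyen-Tang et al. (2023).
2. We match it in every parameter, without SF or knowledge of the support. In their parameters, the optimal threshold is $\tilde\Theta(\kappa H^2\min\{d,1/\lambda\}/(\lambda\Delta^2))$.
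3. We show that SF without UO also suffices. The learner is computationally efficient, and its threshold is optimal when $r\ge H$.
4. We determine the threshold under feature coverage. It is larger by a factor of $dH^2/r$, for every algorithm.

Our upper bounds assume independent episodes, whereas Nguyen-Tang et al. state theirs for adaptively collected data. Our lower bounds apply to both settings.

## 2 Related Work

**Offline RL with linear function approximation.** Jin et al. (2021) analyze pessimistic value iteration. Yin et al. (2022) and Xiong et al. (2023) sharpen it by variance weighting under uniform coverage. The dimension-dependent lower bounds in this line build on Zanette et al. (2021) and place many nearly tied decisions at every step. The instances of Theorem 5 contain only one uncertain decision. For general function classes, Xi and Xie (2026) show that hidden exit rates cost a factor of the horizon. We hide logging probabilities instead.

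**Instance-dependent bounds.** Hu et al. (2021) obtain fast rates under uniform coverage. For tabular MDPs, Wang et al. (2022) identify an optimal policy from $\tilde O(H^3/(P\Delta^2))$ episodes, where $P$ is the smallest behavior probability of a pair visited by an optimal policy. Online, Papini et al. (2021) obtain constant regret from spanning features, and Zhang et al. (2024) obtain it with high probability without them. We know of no earlier sharp threshold for exact offline learning in linear MDPs.

**Techniques.** Our evaluation routine combines the martingale view of least-squares evaluation (Duan and Wang, 2020), variance weighting (Min et al., 2021), and the total-variance argument (Azar et al., 2013). Its schedule is the binary decomposition of Fenwick (1994), also used in private counting (Dwork et al., 2010). The efficient learner draws on leverage-based outlier removal (Dunagan and Vempala, 2004) and $\ell_\infty$ confidence sets (Li et al., 2022). Theorem 5 adapts moment matching from support-size estimation (Wu and Yang, 2019), with square interpolation nodes as in Špalek (2008).

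## 3 Problem Setting

**Episodic MDPs.** The state and action spaces $\mathcal S,\mathcal A$ are finite, and no sample bound depends on their sizes. At step $h\in[H]$, the transition kernel is $P_h$, and the reward lies in $[0,1]$ with mean $R_h(s,a)$. We write $Q_h^*,V_h^*$ for the optimal values and $d_h^\pi$ for the state or state-action distribution of a policy $\pi$. The set of states it reaches is $\mathcal S_h^\pi$. We fix a deterministic policy $\pi^*$ that is greedy for $Q^*$ at every state, and abbreviate $d_h^*$ and $\mathcal S_h^*$.

**Linear MDPs.** For known features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one,
$$R_h(s,a)=\phi_h(s,a)^\top\theta_h,\qquad P_h(s'|s,a)=\phi_h(s,a)^\top\nu_h(s').$$
Here $\|\theta_h\|\le\sqrt d$ and $\|\sum_s\nu_h(s)v(s)\|\le\sqrt d\|v\|_\infty$ for all $v$ (Jin et al., 2020). Put $\phi_h^*(s)=\phi_h(s,\pi_h^*(s))$ and $\Sigma_h^\pi=\mathbb E_{d_h^\pi}[\phi_h\phi_h^\top]$. Let $U_h^*$ be the range of $\Sigma_h^*=\Sigma_h^{\pi^*}$.

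**Offline regime.** The learner sees $K$ independent episodes $(s_h^k,a_h^k,R_h^k)_{h\in[H]}$ of an unknown Markov policy $\mu$. We write $\phi_h^k=\phi_h(s_h^k,a_h^k)$. A *fold* is a part of a fixed partition of the episodes.

**Performance metric.** We want $\mathrm{SubOpt}(\hat\pi)=\mathbb E_{s_1}[V_1^*(s_1)-V_1^{\hat\pi}(s_1)]$ to equal zero with probability at least $1-\delta$.

**Notation.** The letters $c,C$ denote absolute constants that may change between occurrences. The orthogonal projection onto $U$ is $\Pi_U$. For $A\succeq0$, let $\|v\|_{A^\dagger}^2=v^\top A^\dagger v$ on the range of $A$, and $\infty$ elsewhere. This quantity is nonincreasing in $A$.

## 4 Dyadic Certification and the Zero Sub-Optimality Threshold

### 4.1 Algorithm

Value iteration pays for estimation error at each of the $H$ steps. Our algorithm pays only $O(\log H)$ times, by re-evaluating whole blocks of steps on fresh data. Its inputs are a rank bound $r$ and a precision parameter $n$.

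**Evaluation on a block.** A *task* consists of steps $h<b\le H+1$, a terminal function $g:\mathcal S\to[0,H+1-b]$, a deterministic policy $\pi$, and sets $\mathcal X_j\subseteq\mathcal S\times\mathcal A$ for $h\le j<b$. The policy is stopped, with no further reward, when it is about to use a pair outside $\mathcal X_j$. Put $\psi_j(s)=\phi_j(s,\pi_j(s))\mathbf 1\{(s,\pi_j(s))\in\mathcal X_j\}$. The stopped values satisfy
$$V_b=g,\qquad Q_j=R_j+P_jV_{j+1}=\phi_j^\top w_j,\qquad V_j=\psi_j^\top w_j.$$

Given a fold and scales $\sigma_j(s,a)\in(0,\infty]$, least-squares policy evaluation (LSPE) starts from $\hat V_b=g$ and computes
$$\Lambda_j=\sum_k\frac{\phi_j^k\phi_j^{k\top}}{(\sigma_j^k)^2},\qquad
\hat w_j=\Lambda_j^\dagger\sum_k\frac{\phi_j^k\,(R_j^k+\hat V_{j+1}(s_{j+1}^k))}{(\sigma_j^k)^2},\qquad
\hat V_j=\psi_j^\top\hat w_j.$$
For a starting vector $v_h=v$, define the weights and the observable variance budget
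$$\alpha_j^k=\frac{v_j^\top\Lambda_j^\dagger\phi_j^k}{(\sigma_j^k)^2},\qquad
v_{j+1}=\sum_k\alpha_j^k\psi_{j+1}(s_{j+1}^k),\qquad
B(v)=\sum_{j=h}^{b-1}\|v_j\|_{\Lambda_j^\dagger}^2.$$

The routine **Evaluate** takes three folds and a task with $\mathcal X_j=\{(s,a):\phi_j(s,a)\in U_j\}$, where each $U_j$ is a subspace of dimension at most $r$.

1. Reject unless $\sum_{k:\phi_j^k\in U_j}\phi_j^k\phi_j^{k\top}\succeq n\Pi_{U_j}$ for every $j$, on each fold.
2. On the first fold, run LSPE with $\sigma\equiv H$. Clip the resulting values to $[0,H]$ to get $\tilde V_j$.
3. On the second fold, regress $\tilde V_{j+1}(s_{j+1})$ and its square on $\phi_j$ by ordinary least squares, obtaining $x_j$ and $y_j$. On $\mathcal X_j$, let $\sigma_j^2$ be $\phi_j^\top y_j-(\phi_j^\top x_j)^2$ clipped to $[H,H^2]$. Elsewhere let $\sigma_j=\infty$.
4. On the third fold, run LSPE with these scales. Return $\hat w_h$ if $B(\phi_h(s,a))\le96H^2/n$ throughout $\mathcal X_h$, and reject otherwise.

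**Blocks.** Let $L=\lfloor\log_2H\rfloor+1$. The *level* $\ell(h)$ is the largest $\ell$ such that $2^\ell$ divides $H+1-h$. Put $h^+=h+2^{\ell(h)}$. This operation clears the lowest nonzero bit of $H+1-h$. Hence every $j\in(h,h^+)$ has a lower level than $h$, and the chain $j,j^+,j^{++},\ldots$ passes through $h^+$. We use $3L+1$ folds of size $N=\lfloor K/(3L+1)\rfloor$: fold 0, and three folds per level.

**Certificates.** Let $\mathcal U_h$ consist of the spans of at most $r$ step-$h$ features from fold 0. A *certificate* at step $h$ is a pair $f=(U,w)$. Here $U\in\mathcal U_h$, and $w$ belongs to a fixed $1/K$-net, of size at most $(3K^2)^r$, of the radius-$K$ ball of $U$.

The certificate gives $(s,a)$ the *score* $\phi_h(s,a)^\top w$ if $\phi_h(s,a)\in U$, and $-\infty$ otherwise. Let $g_f(s)$ be the best score at $s$, clipped to $[0,H+1-h]$. At step $H+1$ there is one certificate $f_0$, with $g_{f_0}=0$.

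For each certificate $f$ at $h^+$, the algorithm builds a set $\mathcal B_h(f)$ of certificates at $h$, initially empty. For $f$ at step $b$ and any $j$ whose chain passes through $b$, put
$$\mathcal F_b(f)=\{f\},\qquad\mathcal F_j(f)=\bigcup_{f'\in\mathcal F_{j^+}(f)}\mathcal B_j(f').$$
Let $\pi_j^f(s)$ be an action with the highest score among all certificates in $\mathcal F_j(f)$, with ties broken in a fixed order.

**Algorithm 1 (Dyadic Certification).** Process the steps $h$ in increasing order of level. For every certificate $f$ at $h^+$ and every $U\in\mathcal U_h$:

1. Set $U_h=U$. For $h<j<h^+$, let $U_j$ be the span of the vectors $\phi_j(s_j^k,\pi_j^f(s_j^k))$ over the fold-0 episodes with $\phi_{j-1}^k\in U_{j-1}$. Skip this pair $(f,U)$ if some $\dim U_j>r$.
2. Call Evaluate on $[h,h^+)$ with $g_f$, $\pi^f$, $(U_j)$, and the folds of level $\ell(h)$.
3. If it returns $\hat w$ with $\|\Pi_U\hat w\|\le K$, add $(U,w)$ to $\mathcal B_h(f)$, where $w$ is the net point nearest to $\Pi_U\hat w$.

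Output $\hat\pi=\pi^{f_0}$.

### 4.2 Thresholds under optimal-policy concentrability

The first assumption is in force throughout.

**Assumption 1 (Gap and spectrum).** Every nonzero gap $V_h^*(s)-Q_h^*(s,a)$ is at least $\Delta\in(0,1]$. Each $\Sigma_h^*$ has rank at most $r$, and its positive eigenvalues are at least $\lambda$.

Since $\operatorname{tr}\Sigma_h^*\le1$, we take $r\le\min\{d,1/\lambda\}$.

**Assumption 2 (OPC).** $d_h^*(s,a)\le\kappa\,d_h^\mu(s,a)$ for all $h,s,a$.

**Assumption 3 (UO).** At each $s\in\mathcal S_h^*$, the action $\pi_h^*(s)$ is the only one with zero gap.

**Assumption 4 (SF).** $\phi_h^*(s)\in U_h^*$ for each $s\in\mathcal S_h^\mu$.

**Theorem 1.** Assume OPC and UO. Let $\iota=C_1(r\log K+\log(1/\delta))$ and $n=C_2H^2L^2\iota/\Delta^2$, for large absolute constants $C_1,C_2$. Algorithm 1 has $\mathrm{SubOpt}(\hat\pi)=0$ with probability at least $1-\delta$ whenever
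$$K\ge C\,\frac{\kappa H^2L^3}{\lambda\Delta^2}\big(r\log K+\log(1/\delta)\big).$$

Algorithm 1 enumerates $K^{O(r)}$ certificates. Under SF, enumeration can be avoided and ties are allowed.

**Theorem 2.** Assume OPC and SF. The learner of Appendix A.2 solves $\mathrm{poly}(K,H,|\mathcal A|)$ least-squares and convex feasibility problems. It has zero sub-optimality with probability at least $1-\delta$ whenever
$$K\ge C\,\frac{\kappa(r+H)H^2}{\lambda\Delta^2}\log(K/\delta).$$

We next show that Theorem 1 cannot be improved beyond logarithms.

**Theorem 3.** Let $H,\kappa,r\ge C$, $r\le\min\{d,1/\lambda\}$, $\Delta\le1/4$ and $\delta\le1/8$. Suppose a learner has zero sub-optimality with probability at least $1-\delta$ on every two-action instance satisfying OPC, UO and SF. Then, even if it knows $\mu$,
$$K\ge c\,\frac{\kappa H^2}{\lambda\Delta^2}\big(r+\log(1/\delta)\big).$$

**Comparing with Nguyen-Tang et al. (2023).** Their coverage assumptions imply OPC. The instances of Theorem 3 also satisfy their stronger lower bound on positive behavior densities (Remark 1). Thus SF, the density bound, and the known support together improve the minimax threshold by at most logarithmic factors.

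**Comparing with Wang et al. (2022).** For one-hot features, $P\ge\lambda/\kappa$ under OPC and UO. Their bound then has a factor $H$ where Theorem 1 has $r$. Theorem 3 shows that $r$ is unavoidable for general features, because a rank-$r$ model can have exponentially many rare states, all of which must be handled correctly.

### 4.3 Thresholds under feature coverage

Analyses based on elliptical bonuses typically need only the following consequence of OPC.

**Assumption 5 (FC).** $\Sigma_h^*\preceq\kappa\Sigma_h^\mu$ for all $h$.

**Theorem 4.** Assume FC and UO. Truncated least-squares value iteration (Appendix B.1) has zero sub-optimality with probability at least $1-\delta$ whenever
$$K\ge C\,\frac{\kappa dH^4}{\lambda\Delta^2}\log(K/\delta).$$

The proof is standard and uses neither variances nor the rank. Nevertheless, the bound is tight.

**Theorem 5.** Let $H,\kappa,d,1/\lambda\ge C$, $\log d\le H$ and $\Delta\le1/4$. Suppose
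$$K\le c\,\frac{\kappa dH^4}{\lambda\Delta^2\log(dH)}.$$
For every learner there is a two-action instance satisfying FC, UO and SF, with $r=3$, on which $\mathrm{SubOpt}(\hat\pi)\ge6\lambda\Delta$ with probability at least $1/3$. This holds even if the support of $\mu$ is known.

## 5 Proof Overview

**For Theorem 1.** From any feature in $U_h^*$, the later occupancies of $\pi^*$ are at most $d_j^*/\lambda$. Together with OPC and the law of total variance, this makes evaluating a block as accurate as evaluating one step. The gap turns approximate values into exactly correct actions, so errors inside a block do not carry over when it is re-evaluated.

**For Theorem 2.** Under SF, the learner can recover the set of covered optimal actions and select its first member. It therefore reproduces a policy that is independent of the evaluation data.

**For Theorem 3.** Common states reveal noisy coordinates of a codeword, and each rare state asks whether it equals one particular word. Exact optimality requires decoding.

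**For Theorems 4 and 5.** In the upper bound, errors in $d$ directions and $H$ steps are added with a common sign. The lower bound forces this. One decision depends on the sum of about $dH$ signs, each visible only through a rarely logged action. We correlate the signs with the logging probabilities so that those observed reveal almost nothing about the sum.

## 6 Discussion

The threshold for zero sub-optimality is governed by the form of coverage: it scales as $rH^2$ under density ratios and as $dH^4$ under covariances. Several questions remain. Under SF alone, our bounds differ when $r<H$. We do not know whether Theorem 1 can be attained efficiently or extended to adaptive data. Finally, Theorem 5 relies on unknown logging probabilities, and the threshold may be smaller when they are recorded.

## A Proofs for Section 4.2

The standard facts (F1)–(F6) are stated in Appendix C.

### A.1 Proof of Theorem 1

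#### Support lemmas

**Lemma 1 (Domination).** If $\phi_h(s,a)\in U_h^*$, then $P_h(s'|s,a)\le d_{h+1}^*(s')/\lambda$ for all $s'$.

*Proof.* Write $v=\phi_h(s,a)=\Sigma_h^*(\Sigma_h^*)^\dagger v$. By linearity,
$$P_h(s'|s,a)=\mathbb E_{x\sim d_h^*}\big[\phi_h^*(x)^\top(\Sigma_h^*)^\dagger v\cdot P_h(s'|x,\pi_h^*(x))\big].$$
The first factor is at most $1/\lambda$, and the second is nonnegative. ∎

For a task, put $\xi_j^k=R_j^k+V_{j+1}(s_{j+1}^k)-Q_j(s_j^k,a_j^k)$, so that $|\xi_j^k|\le H$. Given a starting pair with feature $v$, let $\bar v_h=v$. For $j>h$, let $\bar v_j$ be the expectation of $\psi_j(s_j)$ along the stopped trajectory, counting zero after stopping.

**Lemma 2 (LSPE).** Fix a task and scales independently of the fold. Suppose the features of $\mathcal X_j$ lie in the unit ball of an inner-product norm $|\cdot|_j$ on a subspace $W_j$. Suppose also that one of the following holds:

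- (i) $\sigma\equiv H$;
- (ii) $\sigma_j=\infty$ off $\mathcal X_j$, while $\sigma_j^2\ge H$ and $\operatorname{Var}(\xi_j|s,a)\le13\sigma_j^2(s,a)$ on $\mathcal X_j$.

Let $\iota\ge1$ and $n\ge64H^2\iota$. Let $\mathcal E$ be the event that, for every $j$,
$$\|u\|_{\Lambda_j^\dagger}^2\le H^2|u|_j^2/n\quad\text{for all }u\in W_j.\tag{1}$$
Fix the feature $v$ of a pair in $\mathcal X_h$ and a number $B>0$. Outside an event of probability $2He^{-\iota}$, the following hold on $\mathcal E$:

- (a) If $B(v)\le B$, then $|v^\top(\hat w_h-w_h)|\le C\sqrt{B\iota}$.
- (b) If $\sum_j\|\bar v_j\|_{\Lambda_j^\dagger}^2\le B/4$, then $B(v)\le B$.

In particular, since $|\bar v_j|_j\le1$, the choice $B=4H^3/n$ gives
$$|v^\top(\hat w_h-w_h)|\le C\sqrt{H^3\iota/n}.\tag{2}$$

*Proof.* Reveal the fold one step at a time. At step $j$, first reveal the actions of all episodes, and then their rewards and next states, one episode at a time. Episodes are independent, so each outcome has its true conditional law. The weights $\alpha_j^k$ are known before the outcomes of step $j$.

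Let $J$ be the first step $j$ at which (1) fails or $\sum_{i\le j}\|v_i\|_{\Lambda_i^\dagger}^2>B$. Set $J=b$ if there is none. The weights $\tilde\alpha_j^k=\alpha_j^k\mathbf 1\{j<J\}$ are predictable. Omitting samples with infinite scale, which have weight zero, we have
$$\sum_k\alpha_j^k\phi_j^k=v_j\ \ (j<J),\qquad\sum_{j,k}(\tilde\alpha_j^k\sigma_j^k)^2\le B,\qquad\sum_{j,k}(\tilde\alpha_j^k)^2\le B/H.$$

(a) On $\mathcal E\cap\{B(v)\le B\}$ we have $J=b$, and
$$v_j^\top(\hat w_j-w_j)=\sum_k\alpha_j^k\xi_j^k+v_{j+1}^\top(\hat w_{j+1}-w_{j+1}),$$
with the last term absent for $j=b-1$. The error therefore equals the martingale $\sum_{j,k}\tilde\alpha_j^k\xi_j^k$. In case (i), apply (F1). In case (ii), the predictable variance is at most $13B$. Moreover, Cauchy–Schwarz and (1) give $|\tilde\alpha_j^k|\le\sqrt B\,(H/\sqrt n)/H$. The increments are thus at most $H\sqrt{B/n}\le\sqrt{B/\iota}$, and (F2) applies.

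(b) For $i<j$, the expected stopped feature at step $j$, given $(s_i,a_i)$, is linear in $\phi_i(s_i,a_i)$. Write it as $M_{i,j}\phi_i(s_i,a_i)$, and let $M_{j,j}=I$. For $j\le J$ with $j<b$, telescoping gives
$$v_j-\bar v_j=\sum_{i<j}\sum_k\tilde\alpha_i^k\big(M_{i+1,j}\psi_{i+1}(s_{i+1}^k)-M_{i,j}\phi_i^k\big).$$
Each bracket is conditionally centered, lies in $W_j$, and has $|\cdot|_j$-norm at most 2. By (F1), outside the exceptional event, $|v_j-\bar v_j|_j^2\le16B\iota/H$ for all these $j$. If $J<b$ on $\mathcal E$, then
$$\sum_{j\le J}\|v_j\|_{\Lambda_j^\dagger}^2\le\frac B2+2H\cdot\frac{H^2}n\cdot\frac{16B\iota}H\le B.$$
This contradicts the definition of $J$. ∎

**Lemma 3 (Evaluate).** Let $n\ge CH^2\iota$, and fix the task independently of the three folds. With probability at least $1-CH^25^re^{-\iota}$:

- (a) If Evaluate returns $\hat w_h$, then $|\phi_h^\top\hat w_h-Q_h|\le CH\sqrt{\iota/n}$ on $\mathcal X_h$.
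- (b) Evaluate does not reject if OPC holds, $N\ge2n\kappa/\lambda$, all $U_j=U_j^*$, and $\pi_j=\pi_j^*$ on $\mathcal S_j^*$ for $h<j<b$.

*Proof.* Use Lemma 2 with $W_j=U_j$ and the Euclidean norm. The first test of Evaluate implies $\mathcal E$ for both LSPE runs. By (F4), bounds at $5^r$ fixed features extend to all of $\mathcal X_j$ at the cost of a factor 2.

*Step 1: Variance estimates.* Suppose the first two folds pass the test. By (2), $\|\tilde V_j-V_j\|_\infty\le C\sqrt{H^3\iota/n}\le\sqrt H$. By (F1), the two regressions on the second fold have errors at most $CH\sqrt{\iota/n}$ and $CH^2\sqrt{\iota/n}$ on $\mathcal X_j$. They therefore estimate $\operatorname{Var}_{s,a}\tilde V_{j+1}$ to within $H$. Using $\operatorname{Var}(X+Y)\le2\operatorname{Var}X+2\operatorname{Var}Y$, we obtain, on $\mathcal X_j$,
$$\operatorname{Var}_{s,a}V_{j+1}\le6\sigma_j^2(s,a),\qquad\sigma_j^2(s,a)\le2\operatorname{Var}_{s,a}V_{j+1}+3H.\tag{3}$$

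*Step 2: Accuracy.* Condition on the first two folds. By (3), case (ii) of Lemma 2 holds. Lemma 2(a) with $B=96H^2/n$ proves (a).

*Step 3: Acceptance.* Under the hypotheses of (b),
$$N\,\mathbb E_\mu[\mathbf 1\{\phi_j\in U_j^*\}\phi_j\phi_j^\top]\succeq2n\Pi_{U_j^*}.$$
By (F3), the first test is passed. Conditionally on the scales, $\mathbb E\Lambda_j\succeq(2n/H^2)\Pi_{U_j^*}$ on the third fold, and each summand is at most $\Pi_{U_j^*}/H$. So (F3) also gives $\Lambda_j\succeq\frac12\mathbb E\Lambda_j$.

Fix a pair in $\mathcal X_h$ with feature $v$. For $j>h$, let $q_j$ be the state-action distribution obtained by starting there and following $\pi^*$. By Lemma 1 and OPC,
$$q_j\le d_j^*/\lambda\le(\kappa/\lambda)d_j^\mu.$$
This trajectory stays in the sets $\mathcal S_j^*$, so it agrees with $\pi$ and is never stopped. It also follows that $\Lambda_j\succeq n\,\mathbb E_{q_j}[\phi_j\phi_j^\top/\sigma_j^2]$. For every $u$, Cauchy–Schwarz gives
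$$(u^\top\bar v_j)^2\le\mathbb E_{q_j}[\sigma_j^2]\;\mathbb E_{q_j}[(u^\top\phi_j)^2/\sigma_j^2].$$
Hence $\|\bar v_j\|_{\Lambda_j^\dagger}^2\le\mathbb E_{q_j}[\sigma_j^2]/n$.

The law of total variance gives $\sum_{j>h}\mathbb E_{q_j}\operatorname{Var}V_{j+1}\le H^2$. Using (3), and (1) for $j=h$, we get $\sum_j\|\bar v_j\|_{\Lambda_j^\dagger}^2\le6H^2/n$. Lemma 2(b) now yields $B(v)\le24H^2/n$. Since $\sqrt{B(\cdot)}$ is a seminorm on $U_h$, (F4) shows that the final test is passed. ∎

#### Proof of Theorem 1

*Step 1: The good event.* The sample-size condition gives $N\ge2n\kappa/\lambda$. At most $HK^{2r}(3K^2)^r$ calls to Evaluate are made. The task of each call depends only on fold 0 and the folds of lower levels. By a union bound, Lemma 3 holds for all calls with probability at least $1-\delta/2$. Let $\epsilon=CH\sqrt{\iota/n}$ bound the error in Lemma 3(a) plus the rounding error $1/K$. For large $C_2$, we have $L\epsilon<\Delta/2$.

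By (F3), the fold-0 features lying in $U_j^*$ span it, so $U_j^*\in\mathcal U_j$. By Lemma 1, their successors satisfy $\phi_{j+1}^*(s_{j+1}^k)\in U_{j+1}^*$. By OPC,
$$\mathbb E_\mu\big[\mathbf 1\{\phi_j\in U_j^*\}\,\phi_{j+1}^*(s_{j+1})\phi_{j+1}^*(s_{j+1})^\top\big]\succeq\Sigma_{j+1}^*/\kappa.$$
So (F3) shows that these successors span $U_{j+1}^*$. These statements hold for all $j$ with probability at least $1-\delta/2$. We work on the intersection of the two events.

*Step 2: Propagating certificates.* Call a certificate $(U,w)$ at step $h$ *$\eta$-sound* if all its scores are at most $Q_h^*+\eta$. Call it *$\eta$-exact* if $U=U_h^*$ and all its finite scores are within $\eta$ of $Q_h^*$. Regard $f_0$ as $0$-exact. Soundness gives $g_f\le V_h^*+\eta$ everywhere. Exactness also gives $g_f\ge V_h^*-\eta$ on $\mathcal S_h^*$. We need two properties.

- **(P1)** If $f$ is $\eta$-sound, every member of $\mathcal B_h(f)$ is $(\eta+\epsilon)$-sound.
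- **(P2)** If $f$ is $\eta$-exact and $\pi_j^f=\pi_j^*$ on $\mathcal S_j^*$ for $h<j<h^+$, then $\mathcal B_h(f)$ contains an $(\eta+\epsilon)$-exact certificate.

For (P1), any stopped policy with terminal function $g_f$ has $Q_h\le Q_h^*+\eta$, and Lemma 3(a) applies.

For (P2), consider the call with $U=U_h^*$. By Step 1 it constructs $U_j=U_j^*$ for all $j$, so it is accepted by Lemma 3(b). By Lemma 1, trajectories from $\mathcal X_h$ remain in the sets $\mathcal S_j^*$ and follow $\pi^*$. Hence $|Q_h-Q_h^*|\le\eta$ on $\mathcal X_h$. Finally, $\lambda\|\Pi_U\hat w\|^2\le\mathbb E_{d_h^*}(\phi_h^\top\hat w)^2\le4H^2$, so the norm test is passed.

*Step 3: Induction over levels.* We prove the following claim by strong induction on $\ell\le L$.

> Suppose $2^\ell$ divides $H+1-b$, the certificate $f$ is $\eta$-exact at $b$, and $\eta+\ell\epsilon<\Delta/2$. Then $\pi_j^f=\pi_j^*$ on $\mathcal S_j^*$ at every step $j$ with $0<b-j<2^\ell$.

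The case $\ell=0$ is vacuous. Otherwise, write the chain from $j$ as $j=j_p<\dots<j_0=b$, with $j_i^+=j_{i-1}$. Its levels are the positions of the nonzero bits of $b-j$. Thus $p\le\ell$ and $\ell(j_i)\le\ell-i$.

Suppose $\mathcal F_{j_{i-1}}(f)$ contains an $(\eta+(i-1)\epsilon)$-exact certificate. The induction hypothesis at level $\ell(j_i)$ applies to it. By (P2), $\mathcal F_{j_i}(f)$ contains an $(\eta+i\epsilon)$-exact certificate. Consequently $\mathcal F_j(f)$ contains an $(\eta+\ell\epsilon)$-exact certificate, and by (P1) all its members are $(\eta+\ell\epsilon)$-sound.

At $s\in\mathcal S_j^*$, the action $\pi_j^*(s)$ therefore has a score above $V_j^*(s)-\Delta/2$. By UO, all scores of all other actions are below that number. This proves the claim.

Taking $\ell=L$, $b=H+1$ and $f=f_0$ shows that $\hat\pi$ agrees with $\pi^*$ on every $\mathcal S_j^*$. ∎

### A.2 Proof of Theorem 2

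Use folds 0, 1 and 2, each of size $N=\lfloor K/3\rfloor$. Set $\iota=C_1\log(K/\delta)$ and $n=C_2H^2(r+H)\iota/\Delta^2$, so that $N\ge8n\kappa/\lambda$.

**The learner.** Call a family of vectors *spread* if each member satisfies $\|\phi_i\|_{G^\dagger}^2\le1/(4n)$, where $G=\sum_i\phi_i\phi_i^\top$ is summed over the family. Unions of spread subfamilies are spread. So every finite family has a largest spread subfamily, its *core*, which is found by repeatedly deleting a violating vector.

Let $(\phi_i)_{i\in I_h}$ be the core of the step-$h$ features of fold 0. Let $G_h$ be its matrix, and put $l_i=\|\phi_i\|_{G_h^\dagger}$. Let $\mathcal X_h$ consist of the pairs whose feature can be written as $\sum_{i\in I_h}\beta_i\phi_i$ with
$$\sum_i\beta_i^2\le\frac1{4n},\qquad\sum_i|\beta_i|\,l_i\le\sqrt{\frac r{4n}}.\tag{4}$$
For $h=H,\ldots,1$:

1. On fold 1, evaluate $\hat\pi_{h+1},\ldots,\hat\pi_H$ by LSPE with $\sigma\equiv H$, $g=0$ and the sets $\mathcal X_j$. Clip the result to $[0,H]$ to get $\tilde V_{h+1}$.
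2. On fold 2, regress $R_h^k+\tilde V_{h+1}(s_{h+1}^k)$ on $\phi_h^k$ by ordinary least squares, obtaining $u_h$.
3. Among the actions with $(s,a)\in\mathcal X_h$, let $\hat\pi_h(s)$ be the first, in a fixed order, for which $\phi_h(s,a)^\top u_h$ is within $\Delta/2$ of the largest such value. If there are no such actions, choose arbitrarily.

Each probabilistic statement below fails with probability at most $K^Ce^{-\iota}$, and the total is at most $\delta$.

*Step 1: $\mathcal X_h$ contains every pair with feature in $U_h^*$.* For the analysis, mark each fold-0 pair independently with probability $d_h^*(s,a)/(\kappa d_h^\mu(s,a))$. The matrix $G_*$ of the marked features has mean $N\Sigma_h^*/\kappa$. By (F3), $G_*\succeq4n\Pi_{U_h^*}$. The marked family is therefore spread and lies in the core.

For $v\in U_h^*$ of norm at most one, take $\beta_i=\phi_i^\top G_*^\dagger v$ on marked indices and zero elsewhere. Then $\sum\beta_i^2\le1/(4n)$. Also $\sum_{\rm marked}l_i^2\le\operatorname{tr}(G_*^\dagger G_*)\le r$. Cauchy–Schwarz gives (4).

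*Step 2: The other folds cover the core.* Pair the $k$-th episodes of folds 0 and 1, and condition on the unordered pairs. The members of each pair are assigned to the two folds by independent fair coins. The core of the pooled features is now fixed, and its matrix satisfies $G'\succeq G_h$.

The part of $G'$ assigned to fold 1 is a sum of independent terms, each at most $G'/(4n)$, with total mean $G'/2$. By (F3), $\sum_k\phi_h^k\phi_h^{k\top}\succeq G_h/4$ on fold 1. The same holds on fold 2. In particular, Lemma 2 applies to fold 1 with $|v|_h^2=4n\|v\|_{G_h^\dagger}^2$ on the range of $G_h$, and $\mathcal E$ holds.

*Step 3: A fixed comparison policy.* Condition on fold 0. For $(s,a)\in\mathcal X_h$, the bound $|\beta_i|\le1$ gives
$$P_h(\cdot|s,a)\le\rho_h:=\sum_{i\in I_h}P_h(\cdot|s_h^i,a_h^i).$$
The measure $\rho_h$ has mass at most $N$ and is supported on $\mathcal S_{h+1}^\mu$.

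For $s\in\mathcal S_h^\mu$, let $\pi_h^\circ(s)$ be the first optimal action with $(s,a)\in\mathcal X_h$. It exists by SF and Step 1. Starting in $\mathcal S_h^\mu$, this policy remains in these sets and is never stopped. Its stopped value there is $V_h^*$.

Let $\tilde V^\circ$ and $u^\circ$ be computed with $\pi^\circ$ in place of $\hat\pi$. By (2), for each $s\in\mathcal S_{h+1}^\mu$, the probability that $\mathcal E$ holds and $|\tilde V_{h+1}^\circ(s)-V_{h+1}^*(s)|>\Delta/16$ is at most $2He^{-\iota}$. By Markov's inequality, these states have total $\rho_h$-mass at most $\Delta/(16H)$. Hence
$$|P_h(\tilde V_{h+1}^\circ-V_{h+1}^*)|\le\Delta/8\quad\text{on }\mathcal X_h.$$

*Step 4: Recovering that policy.* The function $\tilde V_{h+1}^\circ$ is independent of fold 2. By (F1) and Step 2, the regression error at each core vector $\phi_i$ is at most $CHl_i\sqrt\iota$. By (4), it is at most $CH\sqrt{r\iota/n}<\Delta/8$ throughout $\mathcal X_h$. Thus $|\phi_h^\top u_h^\circ-Q_h^*|<\Delta/4$ on $\mathcal X_h$.

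At a state in $\mathcal S_h^\mu$, the selection rule applied to $u_h^\circ$ therefore retains exactly the optimal actions in $\mathcal X_h$, and returns $\pi_h^\circ(s)$. The vector $u_h$ depends on the later policies only at logged states. Backward induction gives $u_h=u_h^\circ$ and $\hat\pi_h=\pi_h^\circ$ on $\mathcal S_h^\mu$. So $\hat\pi$ is optimal. ∎

### A.3 Proof of Theorem 3

**A template for hard instances.** Both lower bounds use two absorbing states $\oplus$ and $\ominus$, as in Jin et al. (2021). Each coordinate carries a reward and a signed next-state measure, extended linearly to vectors.

| Coordinate | Reward | Next-state measure |
|---|---|---|
| $e_\oplus$ | $1$ | $\delta_\oplus$ |
| $e_\ominus$ | $1/2$ | $\delta_\ominus$ |
| $e_q$ | $0$ | $\delta_\ominus$ |
| $t_i$ | $0$ | $\vartheta_{h,i}(\delta_\oplus-\delta_\ominus)$, with $\lvert\vartheta_{h,i}\rvert\le1/2$ |

We add at most two coordinates, each with a reward in $[0,1]$ and a probability measure. An action is specified by a vector $\tilde\phi$ of norm at most 2, and its feature is $\tilde\phi/2$. The norm conditions of Section 3 hold if at most $d/4$ coordinates are used.

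Every state has two actions. The first actions at $\oplus$ and $\ominus$ are $e_\oplus$ and $e_\ominus$. Any unspecified second action is $e_q$, and states that are unreachable at a given step copy $\ominus$. All first actions will have reward at least $1/2$. Therefore $V_h^*(\oplus)=H-h+1$, $V_h^*(\ominus)=(H-h+1)/2$, and $e_q$ has gap at least $1/2$. Put $\bar e=(e_\oplus+e_\ominus)/2$.

**Construction of a hard instance.** Let $m=\lfloor r/16\rfloor$ and $\epsilon=8\Delta/(H-2)\le1/4$. By the Varshamov–Gilbert bound, there is a set $Z\subset\{\pm m^{-1/2}\}^m$ with $\log|Z|\ge m/8$ and pairwise inner products at most $1/2$. The instance indexed by $z^*\in Z$ has $\vartheta_{2,0}=3\epsilon/4$ and $\vartheta_{2,i}=\epsilon z_i^*$ for $i\in[m]$.

The initial state is $s_0$. Its first action has its own coordinate and reward $1/2$, and leads to the following states.

- There are $2(m+1)$ *calibration states*, each reached with probability $2\lambda$. Their first actions are $\bar e\pm t_i$ for $0\le i\le m$.
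- There is one *test state* for each $z\in Z$, reached with probability $\lambda/|Z|$. Its actions are $\bar e+\sum_{i=1}^mz_it_i$ and $\bar e+t_0$.
- The remaining probability, at least $1/2$, is split equally between $\oplus$ and $\ominus$.

The policy $\mu$ takes the first action at $s_0$ with probability $4/\kappa$. It is uniform at test states and takes the first action elsewhere.

**Checking the assumptions.** At test state $z$, the value of the first action minus that of the second is
$$\epsilon\big(\langle z,z^*\rangle-\tfrac34\big)(H-2)/2.$$
This equals $\Delta$ if $z=z^*$ and is at most $-\Delta$ otherwise. So the gap condition and UO hold. We have $d_h^\mu\ge(2/\kappa)d_h^*$ and $\mathcal S_h^\mu=\mathcal S_h^*$, which give OPC and SF.

At step 2, the optimal features span $e_\oplus,e_\ominus,t_0,\ldots,t_m$, so the rank is $m+3\le r$. For $u$ in this span,
$$\mathbb E_{d_2^*}(u^\top\tilde\phi)^2\ge\tfrac14(u_\oplus^2+u_\ominus^2)+4\lambda\sum_iu_i^2\ge4\lambda\|u\|^2.$$
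At the other steps, the rank is at most 2 and the positive eigenvalues are at least $1/16\ge\lambda$.

**Computing the divergence.** The instances differ only in Bernoulli transitions at step 2, with parameters in $[1/4,3/4]$. In this range, the KL divergence is at most $16/3$ times the squared difference of the parameters. The divergence between the data laws for $z^*$ and $z'$ is thus at most
$$\mathcal K:=K\cdot\frac4\kappa\cdot\frac{16}3\cdot(4\lambda+\lambda)\cdot4\epsilon^2\le\frac{CK\lambda\Delta^2}{\kappa H^2}.$$
A policy with zero sub-optimality acts optimally at every test state, so it identifies $z^*$. By (F6), $\mathcal K\ge\frac78\log|Z|-\log2\ge cr$ and $\mathcal K\ge\log(1/(4\delta))$. The theorem follows. ∎

**Remark 1.** In these instances, $d_h^\mu(s,a)\ge\kappa^{-1}\max_\pi d_h^\pi(s)$ whenever the left side is positive. Replace each state at step $h$ by an interval of length $\max_\pi d_h^\pi(s)$, entered uniformly. Then all occupancy densities are at most 1, and all positive behavior densities are at least $1/\kappa$. This is the density assumption of Nguyen-Tang et al. (2023).

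## B Proofs for Section 4.3

### B.1 Proof of Theorem 4

Use two folds of size $N=\lfloor K/2\rfloor$. Set $\iota=C_1\log(K/\delta)$ and $n=C_2dH^4\iota/\Delta^2$, so that $N\ge2n\kappa/\lambda$. On fold $i\in\{0,1\}$, let $A_h^{(i)}=\iota I+\sum_k\phi_h^k\phi_h^{k\top}$. Put
$$\mathcal X_h=\{(s,a):\phi_h(s,a)^\top(A_h^{(0)})^{-1}\phi_h(s,a)\le1/n\}.$$
Going backward on fold 1 from $\hat V_{H+1}=0$, compute
$$\hat w_h=(A_h^{(1)})^{-1}\sum_k\phi_h^k\big(R_h^k+\hat V_{h+1}(s_{h+1}^k)\big).$$
Let $\hat\pi_h(s)$ maximize $\phi_h(s,a)^\top\hat w_h$ over $(s,a)\in\mathcal X_h$. Let $\hat V_h(s)$ be this maximum clipped to $[0,H+1-h]$, or zero if no action is available.

By (F3), both $A_h^{(i)}$ lie between $1/2$ and $3/2$ times $\iota I+N\Sigma_h^\mu$. By FC, $\mathcal X_h$ then contains all pairs visited by $\pi^*$. Also $\phi_h^\top(A_h^{(1)})^{-1}\phi_h\le3/n$ on $\mathcal X_h$.

Given fold 0, $\hat V_{h+1}$ is a 1-Lipschitz function of a vector of norm at most $KH$. Its possible values therefore have a $1/K$-cover in the supremum norm of log-size $Cd\log K$. Write $R_h+P_h\hat V_{h+1}=\phi_h^\top w_h$, where $\|w_h\|\le2H\sqrt d$. Applying (F5) over the cover and adding the ridge bias $\sqrt\iota\|w_h\|$ gives $\|\hat w_h-w_h\|_{A_h^{(1)}}\le CH\sqrt{d\iota}$.

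The one-step error on $\mathcal X_h$ is thus at most $\epsilon=CH\sqrt{d\iota/n}<\Delta/(2H)$. By backward induction, $\phi_h^\top\hat w_h\le Q_h^*+(H+1-h)\epsilon$ on $\mathcal X_h$. Likewise, $\phi_h^\top\hat w_h\ge Q_h^*-(H+1-h)\epsilon$ on the pairs visited by $\pi^*$. By UO, $\hat\pi_h=\pi_h^*$ on $\mathcal S_h^*$. ∎

### B.2 Proof of Theorem 5

**Lemma 4 (A hidden bias).** For each integer $D\ge1$, there is a random pair $(X,Y)$ with $1\le X\le4D^2$ and $Y\in\{\pm1\}$ such that
$$\mathbb EY\ge1/3,\qquad\mathbb E[YX^u]=0\quad(u=1,\ldots,D).$$

*Proof.* Take the $D+1$ nodes $1$ and $4j^2$ for $j\in[D]$. Lagrange interpolation gives $f(0)=\sum_xl_xf(x)$ for polynomials of degree at most $D$, where $l_x=\prod_{x'\ne x}x'/(x'-x)$. By Wallis' product and direct computation,
$$l_1=\prod_{j=1}^D\frac{4j^2}{4j^2-1}\le\frac\pi2,\qquad
|l_{4j^2}|=\frac1{4j^2-1}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{4j^2-1}.$$
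Hence $\Gamma=\sum_x|l_x|\le\pi/2+1<3$. Let $X=x$ with probability $|l_x|/\Gamma$, and let $Y=\operatorname{sign}(l_X)$. Then $\mathbb E[Yf(X)]=f(0)/\Gamma$ for all these polynomials. ∎

**Construction of a hard instance.** Use the template of Appendix A.3 with
$$m=\lfloor d/4\rfloor-5,\qquad D=\lceil\log_2(100mH)\rceil,\qquad\tau=\frac{200\Delta}{mH^2},\qquad\gamma=\frac{C_0\lambda\Delta^2}{\kappa H^3},$$
where $C_0$ is a large absolute constant. For large $H$, we have $\tau m\le1/H$. Since $\log d\le H$, we also have $4D^2\gamma<1$.

For a hidden sign $\varsigma\in\{\pm1\}$, draw independent copies $(X_{h,i},Y_{h,i})$ from Lemma 4 for $2\le h\le H$ and $i\in[m]$. Set $\vartheta_{h,i}=\varsigma Y_{h,i}/2$.

Add states $s_0,y,x_0,x_1,\ldots,x_m$ and two coordinates.

- The coordinate $e_y$ has reward $1/4$. It leads to $y$ with probability $1-1/H$, and to each of $\oplus,\ominus$ with probability $1/(2H)$.
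- The coordinate $e_x$ has reward $0$. It leads to $x_0$ with probability $1-1/H$, and to each $x_i$, $i\in[m]$, with probability $1/(mH)$.

The vector $p=e_y+e_\ominus-e_q$ has reward $3/4$ and the transitions of $e_y$. Put $p_1=p$, and $p_h=p+\tau\sum_it_i$ for $h\ge2$. These define valid transitions because $\tau m\le1/H$. The actions and the behavior policy are as follows.

| State | First action | Second action | Probability that $\mu$ takes the second |
|---|---|---|---|
| $s_0$ | $p$ | $\bar e$ | $1$ |
| $y$ | $p_h$ | $e_y$ | $1$ |
| $x_0$ | $e_\oplus$ | $e_x$ | $1$ |
| $x_i$, $i\ge1$ | $e_\oplus$ | $\bar e+t_i$ | $\gamma X_{h,i}$ |
| $\oplus$ | $e_\oplus$ | $e_q$ | $0$ |
| $\ominus$ | $e_\ominus$ | $e_q$ | $1/2$ |

Initially, $s_0$ and $y$ each have probability $12\lambda$. The states $x_0,\oplus,\ominus$ share the rest equally, so each has probability at least $1/4$. The features and the support of $\mu$ are the same in all instances.

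**Checking the gap.** At $x_0$ and $x_i$, the first action earns the maximum possible return, and the second loses at least $1/4$ immediately. At $y$, the first action is better by at least $1/2-\tau mH/4\ge1/4$.

It remains to consider $s_0$. Put $a_h=V_h^*(y)-\frac34(H-h+1)$. For $h\ge2$, the Bellman equation reads
$$a_h=(1-1/H)\,a_{h+1}+\frac{\tau(H-h)}2\sum_i\vartheta_{h,i}.$$
The advantage of the first action over the second at $s_0$ is therefore
$$A=(1-1/H)\,a_2=\frac{\varsigma\tau}4\sum_{h=2}^H(1-1/H)^{h-1}(H-h)\sum_iY_{h,i}.$$
Since $(1-1/H)^{h-1}\ge1/e$ and $\mathbb EY\ge1/3$, we have $\mathbb E[\varsigma A]\ge\tau mH^2/100=2\Delta$ for large $H$. Also $\operatorname{Var}A\le\tau^2mH^3/16$. Chebyshev's inequality gives
$$\Pr(\varsigma A<\Delta)\le2500/(mH)\le0.01.$$
Call a draw *admissible* if $\varsigma A\ge\Delta$. An admissible instance has unique optimal actions and gap at least $\Delta$, and its optimal action at $s_0$ determines $\varsigma$.

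**Checking the spectrum and SF.** At every step, $\pi^*$ uses $e_\oplus$ and $e_\ominus$ with probability at least $1/4$ each, and $p_h$ with probability in $[4\lambda,24\lambda]$. The only other vector it can use is $\bar e$. Thus $U_h^*=\operatorname{span}\{e_\oplus,e_\ominus,p_h\}$ has dimension 3. It contains the optimal feature of every state, so SF holds.

The vector $p_h-e_\ominus$ is orthogonal to $e_\oplus$ and $e_\ominus$, and has squared norm at least 2. For $u\in U_h^*$, it follows that
$$\|u\|^2\le u_\oplus^2+2u_\ominus^2+(u^\top p_h)^2\le\frac1{4\lambda}\,\mathbb E_{d_h^*}(u^\top\tilde\phi)^2.$$
So the positive eigenvalues of $\Sigma_h^*$ are at least $\lambda$.

**Checking FC.** Fix any $u$, and let $E=\mathbb E_{d_h^\mu}(u^\top\tilde\phi)^2$. At every step, $\mu$ uses each of $e_\oplus,e_\ominus,e_q$ with probability at least $1/8$, and $e_y$ with probability at least $4\lambda$. For $h\ge2$, it uses each $\bar e+t_i$ with probability at least $\gamma/(12mH)$, because $X_{h,i}\ge1$. Hence
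$$u_\oplus^2+u_\ominus^2+u_q^2+\lambda u_y^2\le CE,\qquad\sum_i(u^\top\bar e+u_i)^2\le\frac{12mH}\gamma E\quad(h\ge2).$$
For $h\ge2$, Cauchy–Schwarz and $\tau m\le1$ give $(\tau\sum_iu_i)^2\le24\tau^2m^2HE/\gamma+CE$. The coordinates $t_i$ do not occur at step 1. At every step, therefore,
$$\mathbb E_{d_h^*}(u^\top\tilde\phi)^2\le C\Big(1+\frac{\lambda\tau^2m^2H}\gamma\Big)E\le C\Big(1+\frac\kappa{C_0}\Big)E\le\kappa E,$$
once $C_0$ and $\kappa$ are large enough.

**Computing the total variation distance.** We compare the data laws for $\varsigma=1$ and $\varsigma=-1$, each averaged over the draws.

An episode visits at most one pair $(h,x_i)$ with $i\ge1$. Its law up to that visit is the same in all instances. Afterwards it is in $\oplus$ or $\ominus$, where its law is again the same in all instances. The number of visits $N_{h,i}$ is binomial with $K$ trials and success probability at most $1/(mH)$.

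Condition on all visits. The remaining information is one record for each $(h,i)$. The record lists which visits took the second action and, if any did, reveals $\varsigma Y_{h,i}$. Given $\varsigma$, these records are independent.

Consider a record with $N$ visits. The outcome with no second action has the same probability under both signs. The total variation distance between the two laws of the record is thus
$$\sum_{t=1}^N\binom Nt\Big|\mathbb E\big[Y(\gamma X)^t(1-\gamma X)^{N-t}\big]\Big|\le\sum_{u>D}\binom Nu(8\gamma D^2)^u.$$
To obtain the inequality, expand in powers $X^u$. Lemma 4 removes the powers $1\le u\le D$. For the others, use $X\le4D^2$ and $\sum_t\binom Nt\binom{N-t}{u-t}\le2^u\binom Nu$.

Now $\mathbb E\binom{N_{h,i}}u\le(K/(mH))^u/u!$, and $u!\ge(D/e)^u$ for $u>D$. Summing over the records, the distance between the two data laws is at most
$$mH\sum_{u>D}\Big(\frac{8e\gamma DK}{mH}\Big)^u\le mH\,2^{-D}\le0.01,$$
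provided that $K\le mH/(16e\gamma D)$. This is implied by the bound on $K$ in the theorem.

**Conclusion.** On an admissible instance, a policy with sub-optimality below $6\lambda\Delta$ takes the optimal action at $s_0$ with probability above $1/2$, and so reveals $\varsigma$. Suppose a learner returned such a policy with probability at least $2/3$ on every admissible instance. It would recover a uniformly random $\varsigma$ with probability at least $0.99\cdot2/3=0.66$. The total variation bound limits this probability to $0.505$, a contradiction. ∎

## C Auxiliary Lemmas

**(F1) Hilbert-space Azuma inequality.** Suppose the increments of a Hilbert-space martingale starting at zero have norms bounded by predictable numbers $b_i$, with $\sum b_i^2\le b^2$. Then its norm is at most $2b\sqrt\iota$ with probability at least $1-2e^{-\iota}$. This follows from Pinelis (1994, Theorem 3.1) and the inequality $e^x-x\le e^{x^2}$.

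**(F2) Freedman's inequality** (Freedman, 1975). Suppose a real martingale starting at zero has increments bounded by $a$ and predictable variance at most $b$. Then its absolute value is at most $\sqrt{2b\iota}+2a\iota/3$ with probability at least $1-2e^{-\iota}$.

**(F3) Matrix Chernoff and Bernstein inequalities** (Tropp, 2012). Let $X_k\succeq0$ be independent, with $M=\sum\mathbb EX_k$ and $X_k\preceq M/a$. Then $\sum X_k\succeq M/2$ except with probability $\operatorname{rank}(M)e^{-a/8}$. For independent vectors $\phi_k\in\mathbb R^d$ of norm at most one, $A=\iota I+\sum\phi_k\phi_k^\top$ satisfies $\frac12\mathbb EA\preceq A\preceq\frac32\mathbb EA$ except with probability $2de^{-\iota/10}$.

**(F4) Nets.** A finite set $F$ spanning at most $r$ dimensions has a subset $F_0$ of size at most $5^r$ such that $\max_Fp\le2\max_{F_0}p$ for every seminorm $p$. To see this, take a maximal $1/2$-separated subset in the norm whose unit ball is $\operatorname{conv}(\pm F)$, and compare volumes.

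**(F5) Self-normalized bound** (Abbasi-Yadkori et al., 2011). Let $\phi_1,\ldots,\phi_N\in\mathbb R^d$ be predictable with norm at most one, and let $\xi_k$ be martingale differences bounded by $H$. Put $A=\iota I+\sum\phi_k\phi_k^\top$ with $\iota\ge1$. With probability at least $1-\delta$,
$$\Big\|\sum_k\phi_k\xi_k\Big\|_{A^{-1}}^2\le H^2\big(d\log(1+N)+2\log(1/\delta)\big).$$

**(F6) Fano and Bretagnolle–Huber inequalities** (see Tsybakov, 2009). Suppose $M\ge2$ laws have pairwise KL divergences at most $\mathcal K$, and some test identifies each with probability at least $1-\delta$. Then $\mathcal K\ge(1-\delta)\log M-\log2$ and $\mathcal K\ge\log(1/(4\delta))$.
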